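# On Sharp Removability Criteria for the Generalized f-Projection over Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an infinite-dimensional Banach space with Fréchet differentiable dual norm, $S$ a closed set, and $f$ a weakly sequentially lower semicontinuous function. Suppose that, on an open set $U^*\subset X^*$, the value function $M_{f,S}$ is finite and the generalized $f$-projection $\pi_S^f$ has at most one value at each point. We prove that $\pi_S^f$ is single-valued and continuous on $U^*$, and that $M_{f,S}$ is $C^1$ there, provided $M_{f,S}$ is Fréchet subdifferentiable outside a set containing no homeomorphic copy of $Q_{00}$. Here $Q_{00}$ is the set of finitely supported points of the Hilbert cube. For separable $X$ this is optimal: a single-valued projection can be discontinuous, with all its discontinuities in one copy of $Q_{00}$. For such $X$ we determine exactly which convex sets are removable, which sets remain removable under every homeomorphism of $X^*$, and which Hausdorff measures have only removable null sets.

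**2020 Mathematics Subject Classifications:** 49J52, 41A65, 46B20

**Key Words and Phrases:** generalized $f$-projection, removable singularity, Chebyshev set, Hilbert cube

## 1. Introduction

The generalized projection $\pi_S$ is due to Alber [1]. Li [2] studied it in reflexive spaces, and Wu and Huang [3] added a function $f$ to obtain $\pi_S^f$. For nonconvex $S$, Bounkhel and Bachar [4] related the continuity of $\pi_S$ to the differentiability of its value function; see also [5]. Al Tane and Lee [6, Theorem 1] carried this over to $\pi_S^f$. They work in a reflexive space with smooth dual norm and the Kadec property, with $f$ convex, continuous, bounded below and Fréchet differentiable. Their theorem says that five properties of $M_{f,S}$ and $\pi_S^f$ on an open set are equivalent. Each of the five asks for regularity at *every* point of that set. So do the duality results of Volle and Zălinescu [7], which build on Asplund and Rockafellar [8].

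How many points may be left out is a classical question for the metric projection in Hilbert space. Asplund [9] showed that a Chebyshev set with norm-to-weak continuous projection is convex. Balaganskii [10] allowed countably many points of discontinuity. Frerking and Westphal [11] found arcs in the discontinuity set, and Veselý [12] obtained related results in Banach spaces; see the survey [13]. Albano and Cannarsa [14] studied the propagation of singularities of semiconcave functions on $\mathbb R^n$ along sets of higher dimension. Recently Bardamov and Skvortsov [15] constructed nonconvex Chebyshev sets in Hilbert space. Thus single-valuedness alone does not give continuity, and one may ask where the threshold lies.

This paper finds the topological threshold. Let $X$ be an infinite-dimensional space of the class used in [6], let $f$ be weakly sequentially lower semicontinuous, and let $M_{f,S}$ be finite on the open set considered. Theorem 1 adds two conditions to the five of [6]. They require $\pi_S^f$ to have at most one value everywhere, but require existence and regularity only outside a set containing no copy of $Q_{00}$. Every closed set containing no Hilbert cube is such a set. Weakening the assumptions on $f$ in the five original conditions is a short consequence of [8]. The substance of Theorem 1 is the exceptional set.

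When $X$ is also separable, Theorem 2 confines the discontinuities of a discontinuous single-valued projection to any prescribed convex set that has a non-support point. In particular, $\ell_2$ contains a nonconvex Chebyshev set whose projection is continuous at every vector of infinite support. The existence of nonconvex Chebyshev sets is due to [15]; what is added here is the control of the discontinuity set. Theorem 3 combines the two directions into three necessary and sufficient conditions for removability.

## 2. Mathematical Preliminaries

All spaces are real. The closed unit ball and the unit sphere of a Banach space $X$ are $\mathbb B$ and $\mathbb S$. We write $\partial$ for the convex subdifferential, $\partial^F$ for the Fréchet subdifferential, and $t_+=\max(t,0)$. The space $X$ has the *Kadec property* if $y_k\rightharpoonup y$ and $\|y_k\|\to\|y\|$ imply $y_k\to y$. Differentiability of a norm is always meant away from $0$. We use the following known results.

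**(P1)** The dual norm is Fréchet differentiable iff $X$ is reflexive, strictly convex and has the Kadec property. In that case, if $\|z\|=\|\nu\|=\langle z,\nu\rangle=1$, $y_k\in\mathbb B$ and $\langle z,y_k\rangle\to1$, then $y_k\to\nu$ (see [16, 17]). These are exactly the spaces of [6, Theorem 1].

**(P2)** Every reflexive space has an equivalent norm that is locally uniformly convex and Fréchet differentiable [17, Chapter VII]. Such a norm is strictly convex and has the Kadec property.

**(P3)** A proper lower semicontinuous convex function that is finite on an open subset of a Banach space is locally Lipschitz there. At a point of Fréchet differentiability, every selection of its subdifferential is norm continuous [18].

**(P4)** Let $g$ be proper and lower semicontinuous, and let $x^*$ be interior to the domain of its conjugate $g^*$. Then $g^*$ is Fréchet differentiable at $x^*$ iff $g-x^*$ has a minimizer to which all minimizing sequences converge in norm ([8]; see [7, Lemma 1]).

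**(P5)** Every homeomorphism between compact subsets of a separable infinite-dimensional Banach space extends to a homeomorphism of the space onto itself. This combines theorems of Klee and Kadec; see [19].

**Definition 1.** Let $S\subset X$ be closed, and let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite somewhere on $S$. Put
$$V^f(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2+f(y),\qquad M_{f,S}(x^*)=\inf_{y\in S}V^f(x^*,y).$$
The set of minimizers is $\pi_S^f(x^*)$. We call $(f,S,U^*)$ *admissible* if, in addition, $U^*\subset X^*$ is open and $M_{f,S}$ is finite on $U^*$.

Finiteness is automatic when $f$ is convex or bounded below. We abbreviate $\pi=\pi_S^f$ and $M=M_{f,S}$. "Single-valued" means having exactly one value.

**Definition 2.** Let $X$ be reflexive and $(f,S,U^*)$ admissible. Put $g=\frac12(\|\cdot\|^2+f)$ on $S$ and $g=\infty$ off $S$. As in [9], consider the convex function
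$$\varphi(x^*)=g^*(x^*)=\tfrac12\big(\|x^*\|^2-M(x^*)\big).\tag{1}$$
The *singular set* is $\Sigma=\{x^*\in U^*:\partial\varphi(x^*)\ne\pi(x^*)\}$.

Note that $\pi(x^*)=\{y:\langle x^*,y\rangle-g(y)=\varphi(x^*)\}$ for $x^*\in U^*$.

**Definition 3.** Let $Q=[-1,1]^{\mathbb N}$ be the Hilbert cube, $Q_n=\{t\in Q:t_i=0\text{ for }i>n\}$, and $Q_{00}=\bigcup_nQ_n$ with the topology induced by $Q$. A set is *$Q_{00}$-free* if it contains no homeomorphic copy of $Q_{00}$.

**Example 1.** The following subsets of $X^*$ are $Q_{00}$-free.

(a) Sets of finite topological dimension.

(b) Closed sets, and more generally $G_\delta$ sets, that contain no copy of $Q$. This follows from Lemma 3 below.

(c) Countable *disjoint* unions of finite-dimensional compact sets. Indeed, by Sierpiński's theorem every continuum in such a union lies in one member, so all the cubes of a copy of $Q_{00}$ would lie in the same member. In a separable infinite-dimensional space, such a union may contain cubes of all dimensions in every ball.

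If $\dim X=\infty$, every ball of $X^*$ contains a copy of $Q$, so a $Q_{00}$-free set has empty interior.

## 3. On the singular set of $\pi_S^f$ for $S$ nonconvex

The first lemma collects standard arguments; compare [4, 6, 8, 9].

**Lemma 1.** *Let $X$ be reflexive, $(f,S,U^*)$ admissible and $x^*\in U^*$.*

*(a) We have $\pi(x^*)\subset\partial\varphi(x^*)$. The map $\pi$ is locally bounded on $U^*$, and its graph is closed in $U^*\times X$.*

*(b) If $\varphi$ is Fréchet differentiable at $x^*$, then $\pi(x^*)=\partial\varphi(x^*)=\{\nabla\varphi(x^*)\}$.*

*(c) Suppose that $\pi$ is single-valued on a dense subset $D$ of $U^*$ containing $x^*$, and that $\pi|_D$ is norm-to-weak continuous at $x^*$. Then $x^*\notin\Sigma$.*

*(d) Suppose that $X$ has the Kadec property and $f$ is weakly sequentially lower semicontinuous. If $\pi(x^*)=\partial\varphi(x^*)=\{p\}$, then $\varphi$ is Fréchet differentiable at $x^*$.*

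**Proof.** The inclusion in (a) follows from $\varphi=g^*$. The rest of (a) follows from (P3) and the lower semicontinuity of $g$. Part (b) follows from (a) and (P4).

For (c), take $q\in\partial\varphi(x^*)$ and $v\in X^*$. Choose $v_k\to v$ with $x_k^*=x^*+v_k/k\in D$ for large $k$. Monotonicity of $\partial\varphi$ gives $\langle v_k,\pi(x_k^*)-q\rangle\ge0$. Hence $\langle v,\pi(x^*)-q\rangle\ge0$ for every $v$, and $q=\pi(x^*)$.

For (d), let $(y_k)$ be a minimizing sequence for $g-x^*$. There are $\varepsilon_k\to0$ such that
$$\langle z-x^*,y_k\rangle\le\varphi(z)-\varphi(x^*)+\varepsilon_k\qquad(z\in X^*).$$
So $(y_k)$ is bounded and its weak cluster points lie in $\partial\varphi(x^*)$. Thus $y_k\rightharpoonup p$, and consequently $\|y_k\|^2+f(y_k)\to\|p\|^2+f(p)$. Both summands are weakly sequentially lower semicontinuous, so $\|y_k\|\to\|p\|$. Hence $y_k\to p$, and (P4) applies. □

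Next we need to choose a direction continuously while avoiding a set that may vary discontinuously. The lemma and the idea of its proof come from Uspenskij's selection theorem [20].

**Lemma 2.** *Let $X$ be an infinite-dimensional Banach space. Let $D\subset Q_n\times X$ be closed, and suppose that every section $D_t=\{w:(t,w)\in D\}$ is $\sigma$-compact. Then there is a continuous $w:Q_n\to X$ with $w(t)\notin D_t$ for all $t$.*

**Proof.** We construct finite indexed families $\mathcal C_0,\dots,\mathcal C_n$ of closed sets, the interiors of each family covering $Q_n$, together with vectors $v_C$. They will satisfy the following condition: if $C_1,\dots,C_k$ come from distinct families and all contain $t$, then $\operatorname{co}\{v_{C_1},\dots,v_{C_k}\}$ misses $D_t$.

Suppose the families of index less than $i$ are constructed. For $t\in Q_n$, let $Z_t$ be the union of the finitely many convex hulls just described. It is compact, possibly empty, and misses $D_t$. The span of $Z_t\cup D_t$ is $\sigma$-compact, so by Baire's theorem some $v\in X$ lies outside it. Then the compact set
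$$Z_t'=\{v\}\cup\bigcup_{y\in Z_t}[y,v]$$
misses $D_t$. The set $D$ and the members of the earlier families are closed. Hence $t$ has a closed neighborhood $C$ such that $Z_t'\cap D_s=\emptyset$ and $Z_s\subset Z_t$ for all $s\in C$. Put $v_C=v$, and obtain $\mathcal C_i$ by compactness.

Now take the barycentric subdivision of a triangulation of $Q_n$, so fine that the closed star of each vertex lies in a member of every $\mathcal C_i$. To the barycenter of an $i$-dimensional simplex assign $v_C$, where $C\in\mathcal C_i$ contains its star. Extend affinely over the subdivision. The vertices of any simplex use distinct families, so the resulting map avoids $D$. □

The following standard convergence argument turns an increasing sequence of cubes into an embedding.

**Lemma 3.** *Let $G$ be a $G_\delta$ subset of a Banach space. Let $\kappa:Q_{00}\to G$ be injective, and continuous on each $Q_n$. Then there are $\varepsilon_n\in(0,1]$ such that $t\mapsto\kappa(\varepsilon_1t_1,\varepsilon_2t_2,\dots)$ extends to a homeomorphic embedding $\iota:Q\to G$.*

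**Proof.** Fix a complete compatible metric $d$ on $G$. Put $\varepsilon_1=1$ and $\iota_n(t)=\kappa(\varepsilon_1t_1,\dots,\varepsilon_nt_n,0,\dots)$ for $t\in Q$. Once $\varepsilon_1,\dots,\varepsilon_n$ are chosen, compactness gives
$$\delta_n=\min\Big\{d(\iota_n(s),\iota_n(t)):\max_{i\le n}|s_i-t_i|\ge1/n\Big\}>0.$$
Choose $\varepsilon_{n+1}$ so that $\sup_Q d(\iota_{n+1},\iota_n)\le2^{-n-2}\min(1,\delta_1,\dots,\delta_n)$. Then $\iota_n$ converges uniformly to a continuous $\iota$ with $d(\iota,\iota_n)\le\delta_n/4$. If $s\ne t$, then $d(\iota(s),\iota(t))\ge\delta_n/2$ for large $n$. So $\iota$ is injective, and hence an embedding. □

We come to the main step. Moving a singularity by perturbing a subgradient goes back to [11, 14]. Here an entire singular cube is thickened at once, in a direction that varies along the cube, so that the step can be repeated indefinitely.

**Lemma 4.** *Let $X$ be reflexive and infinite-dimensional, and let $(f,S,U^*)$ be admissible. Suppose that $\pi(x^*)$ is $\sigma$-compact, possibly empty, for every $x^*\in U^*$. Then for each $x_0^*\in\Sigma$ there is a homeomorphic embedding $\iota:Q\to U^*$ with $\iota(0)=x_0^*$ and $\iota(Q_{00})\subset\Sigma$.*

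**Proof.** Fix $q\in\partial\varphi(x_0^*)\setminus\pi(x_0^*)$ and a norm $|\cdot|$ on $X^*$ as in (P2). Put
$$j(x^*)=|x^*-x_0^*|^2-\langle x^*,q\rangle,\qquad \Phi=\varphi+j,\qquad\Gamma=\pi+\nabla j.$$
The function $\Phi$ is weakly lower semicontinuous and strictly convex on its domain, and
$$\Phi(x^*)\ge\Phi(x_0^*)+|x^*-x_0^*|^2.\tag{2}$$
On $U^*$ the map $\Gamma$ is locally bounded, with closed graph and $\sigma$-compact values. A point $x^*\in U^*$ lies in $\Sigma$ iff $\partial\Phi(x^*)\ne\Gamma(x^*)$.

*Step 1: constrained minimizers.* For $\mathbf w\in X^n$ and $\mathbf c\in\mathbb R^n$, let
$$Y(\mathbf w,\mathbf c)=\{x^*:\langle x^*,w_i\rangle=c_i,\ 1\le i\le n\}.$$
If $\Phi$ is finite somewhere on this set, it has a unique minimizer $\xi=\xi(\mathbf w,\mathbf c)$ there. Call $(\mathbf w,\mathbf c)$ *good* if the $w_i$ are linearly independent, $\xi$ exists and lies in $U^*$, and
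$$\Gamma(\xi)\cap\operatorname{span}\mathbf w=\emptyset.$$
We claim that the good pairs form an open set, on which $\xi$ is continuous with values in $\Sigma$.

Let $(\mathbf w,\mathbf c)$ be good. Since $\Phi$ is continuous at $\xi$, the multiplier rule shows that $\partial\Phi(\xi)$ meets $\operatorname{span}\mathbf w$. Hence $\xi\in\Sigma$.

Now let $(\mathbf w^k,\mathbf c^k)\to(\mathbf w,\mathbf c)$. For large $k$ the vectors $w_i^k$ are independent. Correcting $\xi$ within the span of $n$ functionals biorthogonal to $\mathbf w$ gives points of $Y(\mathbf w^k,\mathbf c^k)$ that converge to $\xi$. So the minimizers $\xi_k$ exist for large $k$, and $\limsup\Phi(\xi_k)\le\Phi(\xi)$. By (2) they are bounded. Every weak cluster point lies in $Y(\mathbf w,\mathbf c)$ and minimizes $\Phi$ there. Hence $\xi_k\rightharpoonup\xi$ and $\Phi(\xi_k)\to\Phi(\xi)$. Weak lower semicontinuity of $\varphi$ and of the norm gives $|\xi_k-x_0^*|\to|\xi-x_0^*|$. Therefore $\xi_k\to\xi$, and $\xi_k\in U^*$ eventually.

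Suppose there were $\gamma_k\in\Gamma(\xi_k)\cap\operatorname{span}\mathbf w^k$ for infinitely many $k$. These vectors would be bounded, and so would their coefficients with respect to $\mathbf w^k$. A subsequence would converge in norm to a point of $\Gamma(\xi)\cap\operatorname{span}\mathbf w$, which is empty. This proves the claim.

*Step 2: adding one dimension.* Write $t^{(i)}=(t_1,\dots,t_i,0,\dots)$. We construct continuous maps $w_i:Q_{i-1}\to X$, numbers $\eta_i>0$, and a map $\kappa$ continuous on each $Q_n$, with the following property. For $t\in Q_n$, the constraints
$$\big\langle x^*-\kappa(t^{(i-1)}),\,w_i(t^{(i-1)})\big\rangle=\eta_it_i\qquad(1\le i\le n)\tag{3}$$
form a good pair, and $\kappa(t)$ is its minimizer.

For $n=0$ there are no constraints, and $\kappa(0)=x_0^*$ by (2). The empty pair is good because $0\notin\pi(x_0^*)-q=\Gamma(x_0^*)$.

Assume the construction is done on $Q_n$. For $t\in Q_n$, let $F_t$ be the span of the $n$ vectors in (3). Given $w\in X$, add the constraint $\langle x^*-\kappa(t),w\rangle=0$. This does not change the minimizer. Since $\Gamma(\kappa(t))\cap F_t=\emptyset$, the enlarged pair is good exactly when $w$ lies outside
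$$D_t=F_t\cup\{y+s\gamma:y\in F_t,\ s\in\mathbb R,\ \gamma\in\Gamma(\kappa(t))\}.$$
Each $D_t$ is $\sigma$-compact, and $\{(t,w):w\in D_t\}$ is closed by Step 1. Lemma 2 gives a continuous $w_{n+1}$ with $w_{n+1}(t)\notin D_t$.

By Step 1 and the compactness of $Q_n$, there is $\eta_{n+1}>0$ such that the $n+1$ constraints (3) form a good pair for every $t\in Q_{n+1}$. Their minimizers extend $\kappa$ continuously to $Q_{n+1}$.

*Step 3: the embedding.* The map $\kappa:Q_{00}\to\Sigma$ is injective, because (3) with $x^*=\kappa(t)$ determines $t_1,t_2,\dots$ one after another. Apply Lemma 3 with $G=U^*$. □

We can now state the main theorem. Conditions (i)–(v) are those of [6].

**Theorem 1.** *Let $X$ be a Banach space with Fréchet differentiable dual norm. Let $(f,S,U^*)$ be admissible, with $f$ weakly sequentially lower semicontinuous. The following are equivalent.*

*(i) $M_{f,S}$ is $C^1$ on $U^*$.*

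*(ii) $M_{f,S}$ is Fréchet differentiable on $U^*$.*

*(iii) $\partial^FM_{f,S}(x^*)\ne\emptyset$ for every $x^*\in U^*$.*

*(iv) $\pi_S^f$ is single-valued and norm-to-weak continuous on $U^*$.*

*(v) $\pi_S^f$ is single-valued and norm continuous on $U^*$.*

*If $\dim X=\infty$, they are also equivalent to each of the following.*

*(vi) $\pi_S^f(x^*)$ has at most one point for every $x^*\in U^*$, and $\{x^*\in U^*:\partial^FM_{f,S}(x^*)=\emptyset\}$ is $Q_{00}$-free.*

*(vii) $\pi_S^f(x^*)$ has at most one point for every $x^*\in U^*$, and for some $Q_{00}$-free set $E$ the restriction of $\pi_S^f$ to $U^*\setminus E$ is single-valued and norm-to-weak continuous.*

*If moreover $f$ is convex, "has at most one point" may be replaced in (vi) and (vii) by "is $\sigma$-compact, possibly empty".*

**Proof.** The squared dual norm is $C^1$ by (P3). By (1), $\partial^FM(x^*)\neq\emptyset$ iff $\varphi$ has a Fréchet supergradient at $x^*$. Since $\varphi$ also has a subgradient there, this holds iff $\varphi$ is Fréchet differentiable at $x^*$. Together with (P3), this proves the equivalence of (i), (ii) and (iii).

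By Lemma 1(b) these conditions give $\pi=\nabla\varphi$, and hence (v), which implies (iv). By (P1) and Lemma 1(c),(d), condition (iv) implies (ii).

Conditions (i)–(v) clearly imply (vi) and (vii). Conversely, let $\dim X=\infty$. Under (vi), Lemma 1(b) shows that $\Sigma$ is $Q_{00}$-free. Under (vii), the set $U^*\setminus E$ is dense in $U^*$, so Lemma 1(c) gives $\Sigma\subset E$. In either case Lemma 4 forces $\Sigma=\emptyset$. Thus $\pi(x^*)=\partial\varphi(x^*)$ is nonempty and convex for every $x^*\in U^*$.

If this set has at most one point, it is a singleton. If $f$ is convex, it is again a singleton, because the strictly convex function $V^f(x^*,\cdot)$ is finite and constant on it. Lemma 1(d) now gives (ii). □

In the setting of Theorem 1, suppose that $\pi$ is single-valued on $U^*$. Then $\Sigma$ is exactly its set of discontinuity points, by Lemma 1(c),(d) and (P3). If $\dim X=\infty$, Lemma 4 therefore puts *every* discontinuity point in a copy of $Q_{00}$ consisting of discontinuity points.

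## 4. On the sets that are removable for $\pi_S^f$

In this section $X$ is separable and infinite-dimensional, with Fréchet differentiable dual norm.

**Definition 4.** A set $E\subset X^*$ is *removable* if the following holds for every admissible $(f,S,U^*)$ with $f$ weakly sequentially lower semicontinuous: whenever $\pi_S^f$ is single-valued on $U^*$ and continuous at each point of $U^*\setminus E$, it is continuous on $U^*$.

A nonzero $w\in X$ *supports* a convex set $E\subset X^*$ at $z\in E$ if $\langle x^*-z,w\rangle\ge0$ for all $x^*\in E$. We then call $z$ a *support point*. We allow $w$ to be constant on $E$.

We shall construct a convex function on $\mathbb B$ such that each of its linear perturbations has exactly one minimizer of norm one. The same goal is pursued in [15], by a different construction. Our additional task is to keep the gradients in a prescribed set. The devices of implicit smoothing and of leaving only finitely many terms active are borrowed from renorming theory; see [17, 21].

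Fix a convex set $E\subset X^*$ of which $0$ is a non-support point. Let $(e_n^*)$ be dense in $E$, and let $L$ be the convex cone of finite nonnegative combinations of the $e_n^*$. By the Hahn–Banach theorem, $L$ is dense in $X^*$. For each $z\in L$ we have $tz\in E$ for all small $t\ge0$. Put $X_N=\bigcap_{n\le N}\ker e_n^*$. Then
$$v_k\in X_{N_k},\quad N_k\to\infty,\quad\sup_k\|v_k\|<\infty\quad\Longrightarrow\quad v_k\rightharpoonup0,\tag{4}$$
and this convergence is uniform on compact subsets of $X^*$.

A *system* is a family, indexed by a set $J\subset\mathbb N$, of affine functions $\ell_j=\langle z_j,\cdot\rangle+b_j$ with $z_j\in L$ and weights $\lambda_j>0$ such that
$$\lambda_jk_j^2\le2^{-j},\qquad2^{j+1}\lambda_jk_jz_j\in E,\qquad\text{where }k_j=1+\|z_j\|+|b_j|.\tag{5}$$
Any affine function with slope in $L$ can be added at an unused index, with a small enough weight. We reserve a separate infinite set of indices for each enlargement below. Put
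$$\Psi(y,t)=\sum_{j\in J}\lambda_j(\ell_j(y)-t)_+^2-t.$$
This function is convex and $C^1$ on $X\times\mathbb R$, with $\Psi(y,0)\ge0$ and $\partial_t\Psi\le-1$. So $\Psi(y,h(y))=0$ defines a $C^1$ function $h\ge0$. It is convex, since its epigraph is $\{\Psi\le0\}$. It is bounded on $\mathbb B$, since $h\le\Psi(\cdot,0)$.

For $y\in\mathbb B$, let $p_y$ be the tangent affine function of $h$ at $y$. The *face* through $y$ is
$$K(y)=\{y'\in\mathbb B:h(y')=p_y(y')\}=\{y'\in\mathbb B:\nabla h(y')=\nabla h(y)\}.$$
The faces are closed and convex, and they partition $\mathbb B$. For $0\le r<1$, put $\mathcal P_r=\{p_a:a\in r\mathbb B\}$ and $h^r=\sup\mathcal P_r\le h$.

**Lemma 5.** *Every system has the following properties.*

*(a) The set $\nabla h(\mathbb B)$ is relatively compact. If $y\in\mathbb B$ and $\ell_j(y)>h(y)$ for only finitely many $j$, then $\nabla h(y)\in E\cap L$.*

*(b) The function $h'$ of an enlarged system satisfies $h'\ge h$, with equality at $y$ iff $\ell_j(y)\le h(y)$ for all new $j$. At such a point $y\in\mathbb B$ the tangents agree, and the new face is $K(y)\cap\{h'=h\}$.*

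*(c) The set $\mathcal P_r$ is compact for uniform convergence on $\mathbb B$, and $h^r$ is Lipschitz. For $y\in\mathbb B$, we have $h(y)=h^r(y)$ iff $K(y)$ meets $r\mathbb B$.*

**Proof.** Implicit differentiation gives
$$\nabla h(y)=\sum_js_j(y)z_j,\qquad s_j(y)=\frac{2\lambda_j(\ell_j(y)-h(y))_+}{1+\sum_i2\lambda_i(\ell_i(y)-h(y))_+}.\tag{6}$$
On $\mathbb B$ we have $0\le s_j\le2\lambda_jk_j$. So (a) follows from (5), the convexity of $E$, and $0\in E$.

For (b), evaluate the enlarged $\Psi$ at $(y,h(y))$. Where the differentiable function $h'-h\ge0$ vanishes, so does its gradient. The formula for the face then follows from $h'\ge h\ge p_y$.

For (c), let $a_k\in r\mathbb B$. By (a), we may pass to a subsequence with $a_k\rightharpoonup a\in r\mathbb B$ and $p_{a_k}\to p$ uniformly on $\mathbb B$. The affine function $p$ satisfies $p\le h$ on $X$ and $p(a)=\lim h(a_k)\ge h(a)$. Hence $p=p_a$. So $\mathcal P_r$ is compact and the supremum defining $h^r$ is attained. The remaining assertions follow. □

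Call a system *$r$-adapted* if it satisfies the following three conditions.

**(A1)** Every face meeting $r\mathbb B$ contains exactly one unit vector, and the set of these vectors is closed.

**(A2)** $\nabla h(r\mathbb B)\subset E\cap L$.

**(A3)** For every $\eta>0$, all but finitely many $j$ satisfy $\ell_j\le h^r+\eta$ on $\mathbb B$.

The next lemma removes the unwanted unit vectors from the faces.

**Lemma 6.** *Suppose a system satisfies (A2) and (A3) for $r$. Let $T\subset\mathbb S$ be a closed set consisting of exactly one point from each face that meets $r\mathbb B$. Then the system can be enlarged to an $r$-adapted one without changing $h$ on $r\mathbb B\cup T$.*

**Proof.** Let $\nu\in\mathbb S\setminus T$. By (P1), a unit functional norming $\nu$ has supremum less than $1$ on the closed set $r\mathbb B\cup T$. Since $L$ is a dense cone, there is an affine function $c$ with slope in $L$ such that $c\le0$ on $r\mathbb B\cup T$ and $c(\nu)>1$. By separability, there are countably many such functions $c_i$ for which the sets $\{c_i>1\}$ cover $\mathbb S\setminus T$.

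Choose $\varepsilon_i>0$ with $\varepsilon_i\sup_{\mathbb B}|c_i|\le1/i$. By Lemma 5(c), choose a finite $\varepsilon_i$-net $\mathcal N_i\subset\mathcal P_r$. Add to the system all the functions
$$p+\varepsilon_ic_i\qquad(p\in\mathcal N_i,\ i\ge1).$$
Their slopes lie in $L$ by (A2), and they do not exceed $h$ on $r\mathbb B\cup T$. By Lemma 5(b), $h$ is unchanged on that set. So $\mathcal P_r$ and $h^r$ are unchanged, and (A2) persists. The finitely many functions added for a given $i$ are at most $h^r+1/i$ on $\mathbb B$, so (A3) persists.

Finally, let $\nu\in\mathbb S\setminus T$ lie in a face meeting $r\mathbb B$. Choose $i$ with $c_i(\nu)>1$. Since $p_\nu\in\mathcal P_r$, some $p\in\mathcal N_i$ satisfies $p(\nu)\ge h(\nu)-\varepsilon_i$. Then $p(\nu)+\varepsilon_ic_i(\nu)>h(\nu)$, so the enlargement raises $h$ at $\nu$. By Lemma 5(b), (A1) holds with the set $T$. □

To pass to a larger radius, we must select one unit vector in each additional face and keep the selected set closed.

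**Lemma 7.** *Suppose a system is $r$-adapted, let $T$ be the set in (A1), and let $r<r'<1$. Then (A2) and (A3) hold for $r'$. Moreover, $T$ lies in a closed set $T'\subset\mathbb S$ consisting of exactly one point from each face that meets $r'\mathbb B$.*

**Proof.** Condition (A3) for $r'$ follows from $h^r\le h^{r'}$. Put $O=\{y\in\mathbb B:h(y)>h^r(y)\}$. This is the union of the faces that miss $r\mathbb B$.

*Step 1: the faces in $O$ are large.* Fix $\eta>0$. Outside a finite set $I$ of indices, $\ell_j\le h^r+\eta$ on $\mathbb B$. By (4) and Lemma 5(a), there is $N$ such that $z_j$ vanishes on $X_N$ for $j\in I$, and
$$|\langle z,v\rangle|\le\eta\qquad(z\in\nabla h(\mathbb B),\ v\in X_N,\ \|v\|\le2).$$
Suppose $y\in\mathbb B$, $h(y)-h^r(y)>2\eta$ and $y'\in(y+X_N)\cap\mathbb B$. For $j\in I$ we have $\ell_j(y')=\ell_j(y)$. For $j\notin I$,
$$\ell_j(y')\le h^r(y')+\eta\le h^r(y)+2\eta<h(y).$$
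This applies also to $y'=y$. Hence $\Psi(y',h(y))=0$, so $h(y')=h(y)$, and (6) gives $y'\in K(y)$. Lemma 5(a) also gives $\nabla h(y)\in E\cap L$. Since $\eta$ was arbitrary and all faces outside $O$ meet $r\mathbb B$, (A2) holds for $r'$.

The integer $N$ depends only on a positive lower bound for $h(y)-h^r(y)$. So there is a continuous $\theta_0:O\to[1,\infty)$ such that
$$(y+X_N)\cap\mathbb B\subset K(y)\qquad\text{whenever }y\in O,\ N\ge\theta_0(y).\tag{7}$$

*Step 2: a base point in each face.* By (P1), every face has a unique point of least norm. Let $\mu(y)$ be the least norm in $K(y)$. By Lemma 5(c), $\mu$ is lower semicontinuous on $\mathbb B$. Since $\mu\le\|\cdot\|$, the set
$$A=\{a\in O:\|a\|\le r',\ \mu(a)=\|a\|\}$$
is a $G_\delta$ set. It consists of one point from each face that meets $r'\mathbb B$ but not $r\mathbb B$. Write $A=\bigcap_{i\ge1}G_i$ with $G_i$ bounded and open in $X$, and put
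$$\theta_i(a)=\theta_0(a)+1/\operatorname{dist}(a,X\setminus G_i)\qquad(a\in A).$$

*Step 3: a direction in each face.* Choose unit vectors $u_n\in X_n$. They are weakly null by (4). By the Bessaga–Pełczyński selection principle we may pass to a subsequence, still with $u_n\in X_n$, that is a basic sequence. Its coefficient functionals are uniformly bounded on its closed span, and they tend to $0$ uniformly on compact subsets of that span.

Choose distinct integers $n(i,k)>k$ for $i\ge1$, $k\ge0$. Let $\gamma_i:[0,\infty)\to X$ be affine on each $[k,k+1]$, with $\gamma_i(k)=u_{n(i,k)}$. Thus $\gamma_i(t)$ is a convex combination of two basis vectors with indices at least $t$. Define the continuous map
$$\omega(a)=\sum_{i\ge1}2^{-i}\gamma_i(\theta_i(a))\qquad(a\in A).$$
Then $\|\omega(a)\|\le1$ and $\omega(a)\in X_{\lceil\theta_0(a)\rceil}$. For each $i$, the vector $\omega(a)$ has a coefficient of size at least $2^{-i-1}$ at an index at least $\theta_i(a)$. It follows that $\|\omega\|\ge c$ on $A$ for some $c>0$, and that
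$$(\omega(a_k))\text{ converges in norm}\quad\Longrightarrow\quad\sup_k\theta_i(a_k)<\infty\text{ for every }i\ge1.\tag{8}$$

Let $s(a)$ be the unique positive number for which $\tau(a)=a+s(a)\omega(a)$ has norm one. Then $1-r'\le s(a)\le2/c$, and $\tau(a)\in K(a)$ by (7). Put $T'=T\cup\tau(A)$.

*Step 4: $\tau(A)$ is closed.* Let $\tau(a_k)\to\nu$. Passing to a subsequence, assume that $a_k\rightharpoonup a$, that $s(a_k)\to s>0$, and that $N_k=\lceil\theta_0(a_k)\rceil$ either tends to infinity or is constant.

In the first case $\omega(a_k)\rightharpoonup0$ by (4). Then $\nu=a$, which contradicts $\|a\|\le r'<1=\|\nu\|$.

So $N_k=N$ for all $k$. By (7), $a_k$ has least norm in $a_k+X_N$. Since $X/X_N$ is finite-dimensional,
$$\|a_k\|=\operatorname{dist}(a_k,X_N)\to\operatorname{dist}(a,X_N)\le\|a\|.$$
The Kadec property gives $a_k\to a$. Hence $(\omega(a_k))$ converges in norm. By (8), $a$ lies in every $G_i$, so $a\in A$. Therefore $\nu=a+s\omega(a)=\tau(a)$. □

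Alternating the last two lemmas gives the examples.

**Theorem 2.** *Let $X$ be separable and infinite-dimensional, with Fréchet differentiable dual norm. Let $E\subset X^*$ be convex, with a non-support point $z_0$.*

*(a) There is a convex $C^1$ function $f$ on $X$ such that $\pi^f_{\mathbb S}$ is single-valued on $X^*$, norm continuous at every point outside $E$, and not norm-to-weak continuous at $z_0$. If $z_0=0$, one can take $f\ge0$.*

*(b) If $X=X^*$ is a Hilbert space, there is a nonconvex Chebyshev set whose metric projection is continuous at every point outside $E$ and discontinuous at $z_0$.*

**Proof.** We may assume $z_0=0$. The general case follows by adding $2\langle z_0,\cdot\rangle$ to $f$ in (a), and by translating the set in (b).

(a) Put $r_m=1-2^{-m}$ for $m\ge0$. The empty system has $h=0$ and the single face $\mathbb B$. Apply Lemma 6 to it, with $r=0$ and $T_0$ consisting of one unit vector. Then apply Lemmas 7 and 6 alternately. We obtain increasing $r_m$-adapted systems, with functions $h_m$ and increasing sets $T_m$ in (A1), such that $h_{m+1}=h_m$ on $r_{m+1}\mathbb B\cup T_{m+1}$.

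Let $h$ be the function of the union of these systems. By Lemma 5(b), $h\ge h_m$, with equality on $r_m\mathbb B\cup T_m$. In particular $h(0)=0$. Every $y$ with $\|y\|<1$ lies in some $r_m\mathbb B$. So (A1), (A2) and Lemma 5(b) give
$$\nabla h(y)\in E\quad\text{and}\quad K(y)\cap\mathbb S\text{ is a singleton}\qquad(\|y\|<1).\tag{9}$$

Put $f=2h$. Let $C(x^*)$ be the nonempty convex set of minimizers of $h-x^*$ on $\mathbb B$. If it contains a point $y$ with $\|y\|<1$, then $x^*=\nabla h(y)\in E$ and $C(x^*)=K(y)$. Otherwise it is a convex subset of $\mathbb S$, and hence a single point. By (9), in both cases it contains exactly one unit vector $\nu(x^*)$. On $\mathbb S$ we have
$$V^f(x^*,y)=\|x^*\|^2+1+2\big(h(y)-\langle x^*,y\rangle\big),$$
so $\pi_{\mathbb S}^f(x^*)=\{\nu(x^*)\}$.

Let $x^*\notin E$ and $x_k^*\to x^*$. Every weak cluster point of $\nu(x_k^*)$ lies in $C(x^*)=\{\nu(x^*)\}$. The Kadec property gives $\nu(x_k^*)\to\nu(x^*)$.

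On the other hand, $\varphi(x^*)=\max_{\mathbb B}(x^*-h)-\frac12\ge-\frac12=\varphi(0)$. So $0\in\partial\varphi(0)\setminus\pi(0)$. By Lemma 1(c), $\nu$ is not norm-to-weak continuous at $0$.

(b) We convert $h$ into a set as in [15, Proposition 2.1]. Put
$$\rho(x)=1+\min_{y\in\mathbb B}\big(h(y)-\langle x,y\rangle\big),\qquad S=\{\rho\le0\}.$$
The function $\rho$ is $1$-Lipschitz, $\rho(0)=1$, and $\rho(x)\le1+\sup_{\mathbb B}h-\|x\|$. So $S$ is closed and nonconvex.

Let $\rho(x)>0$. Then $\operatorname{dist}(x,S)\ge\rho(x)$, and testing with $y=\nu(x)$ shows that $x+\rho(x)\nu(x)\in S$. If $x'\in S$ and $\|x'-x\|=\rho(x)$, then $y=\nu(x')$ satisfies
$$0\ge\rho(x')=1+h(y)-\langle x,y\rangle-\langle x'-x,y\rangle\ge\rho(x)-\|x'-x\|=0.$$
Equality forces $y=\nu(x)$ and $x'=x+\rho(x)\nu(x)$. Thus $S$ is a Chebyshev set with projection $x\mapsto x+\rho(x)_+\nu(x)$, and (b) follows from (a). □

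For $z_0=0$, the data in Theorem 2(a) satisfy all the standing hypotheses of [6, Theorem 1]. So the limit on the exceptional set is not caused by our wider class of functions $f$. We finish with the exact criteria.

**Theorem 3.** *Let $X$ be separable and infinite-dimensional, with Fréchet differentiable dual norm.*

*(a) A set $E\subset X^*$ is $Q_{00}$-free iff $H(E)$ is removable for every homeomorphism $H$ of $X^*$ onto itself. For closed or $G_\delta$ sets, this holds iff $E$ contains no copy of the Hilbert cube.*

*(b) A convex set $E\subset X^*$ is removable iff each of its points is a support point. In particular, a linear subspace is removable iff it is not dense.*

*(c) Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(0)=0$, and let $\mathcal H^\psi$ be the associated Hausdorff measure on $X^*$. All $\mathcal H^\psi$-null sets are removable iff $\liminf_{t\downarrow0}\psi(t)/t^n>0$ for some integer $n\ge1$.*

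**Proof.** (a) If $E$ is $Q_{00}$-free, so is $H(E)$, and Theorem 1 applies.

Conversely, suppose $E$ contains a copy of $Q_{00}$. Lemma 3 gives an embedding $\iota:Q\to X^*$ with $\iota(Q_{00})\subset E$. Choose a linearly independent sequence $(z_n)$ with dense span in $X^*$. Applying Lemma 3 to $t\mapsto\sum t_nz_n$ gives an embedding $\alpha:Q\to X^*$ for which $\alpha(Q_{00})$ is symmetric and convex, with dense span. Then $0$ is a non-support point of $\alpha(Q_{00})$, so by Theorem 2 this copy of $Q_{00}$ is not removable. By (P5), $\alpha\circ\iota^{-1}$ extends to a homeomorphism $H$ of $X^*$. The set $H(E)$ contains $\alpha(Q_{00})$, and so it is not removable.

The assertion about $G_\delta$ sets follows from Lemma 3 with $G=E$.

(b) By Theorem 2, a convex set with a non-support point is not removable.

Conversely, let $E$ be convex and not removable, and take $(f,S,U^*)$ witnessing this. By the remark after Theorem 1, $\emptyset\ne\Sigma\subset E$. Fix $x_0^*\in\Sigma$, and write $\pi(x_0^*)=\{p\}$ and $W=\partial\varphi(x_0^*)\ne\{p\}$. If $x_0^*$ is a non-support point, we are done. Otherwise, let $w$ support $E$ at $x_0^*$. We claim that
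$$W\subset p+[0,\infty)w.\tag{10}$$

Let $q\in W\setminus\{p\}$ and $t>0$. By reflexivity, the function
$$x^*\mapsto\varphi(x^*)-\langle x^*-x_0^*,q-tw\rangle+\|x^*-x_0^*\|^2$$
has a minimizer $x_t^*$. Comparing with $x_0^*$ and using $q\in W$, we get
$$t\langle x_t^*-x_0^*,w\rangle+\|x_t^*-x_0^*\|^2\le0.\tag{11}$$
So $x_t^*\to x_0^*$ as $t\downarrow0$. Moreover,
$$q_t=q-tw-\nabla(\|\cdot\|^2)(x_t^*-x_0^*)\in\partial\varphi(x_t^*),\qquad q_t\to q.$$
The graph of $\pi$ is closed, so $q_t\notin\pi(x_t^*)$ for small $t$. For such $t$ we have $x_t^*\in\Sigma\subset E$, and (11) forces $x_t^*=x_0^*$. Hence $q-tw\in W$.

Thus, on any ray starting in the closed bounded set $W$ with direction $-w$, the last point of $W$ is $p$. This proves (10).

Since $W\ne\{p\}$, (10) shows that the only vectors supporting $E$ at $x_0^*$ are the positive multiples of $w$. In particular $-w$ is not one of them, so $\langle x_1^*-x_0^*,w\rangle>0$ for some $x_1^*\in E$. A vector supporting $E$ at $(x_0^*+x_1^*)/2$ would annihilate $x_1^*-x_0^*$ and would support $E$ at $x_0^*$. No such vector exists, so the midpoint is a non-support point.

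(c) If the lower limit is positive for some $n$, every $\mathcal H^\psi$-null set is $\mathcal H^n$-null. By Szpilrajn's theorem [22, Chapter VII], such a set has topological dimension less than $n$. It is therefore removable by Theorem 1.

Suppose instead that the lower limit is $0$ for every $n$. A bounded subset of an $n$-dimensional subspace is covered by $O(t^{-n})$ sets of diameter at most $t$, so it is $\mathcal H^\psi$-null. Hence the linear span of a dense sequence in $X^*$ is $\mathcal H^\psi$-null. By (b), it is not removable. □

## 5. Conclusion

Let $X$ be infinite-dimensional with Fréchet differentiable dual norm, and let $f$ be weakly sequentially lower semicontinuous. On an open set where $M_{f,S}$ is finite and $\pi_S^f$ has at most one value, the regularity conditions of [6] follow once they are checked outside a $Q_{00}$-free set. For separable $X$, no weaker condition invariant under homeomorphisms of $X^*$ suffices: every nonempty discontinuity set of a single-valued projection contains a copy of $Q_{00}$, and some such set is contained in one. In $\ell_2$ the same threshold holds for metric projections onto Chebyshev sets. We have not characterized the removability of an arbitrary nonconvex set in a fixed position. By Theorem 3(b), such a characterization cannot be purely topological.
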